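\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\trans}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

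\title{Estimating a Proximal Treatment Effect Is as Hard as Learning Its Weights: Attainable Efficiency in Linear Bridge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semiparametric efficiency bound for a proximal average treatment effect (ATE) is a limit taken at one fixed data distribution. With many covariates or weak proxies it can be far below the risk of every estimator. We characterize the risk that is attainable. The outcome bridge is linear in a fixed number of parameters, the outcome and bridge features are bounded, and the conditional law of the outcome and outcome proxy dominates a known measure. Risk is local in the bridge parameter but uniform over an arbitrary class of distributions. We show that any estimator of the ATE can be converted into a learner of the weight function of a one-step estimator, and conversely. Each conversion changes the sample size by a factor that does not depend on the covariate dimension, the class or the proxy strength. Up to this change, the learning curve of the weights determines the minimax rate, with no identification or smoothness condition. It also determines the minimax constant when a sufficiently accurate pilot estimate of the bridge exists and the curve is flat over the relevant sample sizes. In two high-dimensional examples we obtain an exact minimax variance that can exceed the semiparametric bound by any factor, and a minimax rate slower than root-$N$.
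\end{abstract}

\newpage

\section{Introduction}

Proximal causal inference adjusts for an unmeasured confounder through two proxies. It identifies the average treatment effect (ATE) from a bridge function that solves a conditional moment restriction \citep{Miao2018,Cui2024}. For a parametric bridge, \citet{AiShan2025} estimate the bridge and the ATE jointly by the generalized method of moments (GMM) with a growing number of moments. Their estimator attains the efficiency bound $V_\tau$ of that model, which belongs to the theory of \citet{Chamberlain1987}, \citet{BrownNewey1998} and \citet{AiChen2012}. See \citet{ChenXie2025} for the bound with a nonparametric bridge.

The aim of \citet{AiShan2025} is to obtain the best possible precision without modeling the optimal instrument, which depends on an unknown first stage and an unknown conditional variance. Their theorem fixes the distribution and lets a sieve become dense. Their application has 71 covariates and 5735 patients, a setting in which no tensor-product sieve is close to dense. What is the best possible precision in such a setting? One can learn an instrument as well as the data allow and use it in an estimating equation. It is not clear that this is optimal. A scalar can often be estimated much better than the functions that define it, and higher-order, jackknife or Bayesian estimators might use information that no fitted instrument captures.

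We show that, in linear bridge models, any such advantage is worth at most a constant factor in the size of the training sample. We assume bounded outcomes and features, a fixed number of bridge parameters, and a lower bound on the conditional law of the outcome and the outcome proxy. Let $\calR_N$ be $N$ times the minimax mean squared error, local in the bridge parameter and uniform over an arbitrary class of distributions. Let $\calV_n$ be the minimax loss, variance plus a penalty for imbalance, of a weight function learned from $n$ observations. For a large constant $L$, which also sets the size of the local neighborhoods, we prove
\begin{equation}\label{eq:intro}
 (1-\varepsilon)(1+\calV_{LN})\ \le\ 1+\calR_N\ \le\ (1+\varepsilon)(1+\calV_{\lfloor N/L^3\rfloor}),
 \qquad \varepsilon=O(L^{-1/16}).
\end{equation}
The upper bound in this form needs a pilot estimate of the bridge whose error is small relative to the neighborhood. Without one it holds with a factor $O(L)$ in place of $1+\varepsilon$. The inequalities hold in finite samples, and their constants do not involve the covariate dimension, the class or the strength of the proxies. They have three consequences. (i) The learning curve governs the minimax rate, even when the bridge is weakly identified or unidentified. (ii) Given a root-$N$ pilot, it gives the minimax constant, up to $\varepsilon$, at all but a bounded number of dyadic sample sizes. (iii) Under strong identification, an estimator that attains $V_\tau$ uniformly can be turned into an accurate estimator of the efficient weight function.

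The closest work is of three kinds. First, \citet{Klaassen1987} showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. His result is asymptotic and concerns a fixed model. Ours is quantitative and covers estimators that are biased, nonlinear or slower than root-$N$. Second, \citet{RobinsRitov1997} called for an efficiency theory suited to high dimensions and showed that efficiency gains can be unattainable without smoothness. For off-policy estimation with a known propensity score, \citet{Mou2022} proved finite-sample local minimax bounds in terms of a fat-shattering dimension, up to universal constant factors. Structure-agnostic theory gives minimax rates in terms of nuisance error budgets \citep{Balakrishnan2023,Gu2026,Hu2026}. We treat each class separately and retain the leading constant. Third, learned and split-sample instruments are standard \citep{Newey1990,AngristKrueger1995,Belloni2012}, and the limits of estimation with many instruments have been studied for linear first stages \citep{Hahn2002,ChaoSwanson2005,MikushevaSun2022}. Our contribution there is a converse for arbitrary first stages and arbitrary heteroskedasticity.

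The proof uses several familiar ideas. Subsample averaging damps the higher-order terms of the \citet{Hoeffding1948} decomposition, as in analyses of bagging \citep{BujaStuetzle2006}. We integrate by parts against a smooth density, as in the van Trees inequality \citep{GillLevit1995}. The reduction is similar in spirit to those from refutation to learning \citep{KothariLivni2018}. The main device is to apply subsample averaging to a \emph{signed} transformation of the data. This lets us examine an estimator under laws that are not contiguous to the sampling law.

Section~\ref{sec:setup} defines the two risks. Section~\ref{sec:est} describes the two conversions, and Section~\ref{sec:main} states their properties. Section~\ref{sec:ex} solves two examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplement.

\section{Basic framework}\label{sec:setup}

We observe independent copies of $O=(Y,W,S)$, where $S=(Z,A,X)$. Here $Y$ is the outcome, $A$ is a binary treatment, $W$ and $Z$ are the outcome and treatment proxies, and $X$ contains the covariates. The variables $W,Z,X$ take values in arbitrary standard Borel spaces. The bridge is $h(W,A,X;\gamma)=\gamma\trans B$ for known features $B=B(W,A,X)\in\mR^p$. Put $B_\Delta=B(W,1,X)-B(W,0,X)$ and $\rho_\gamma=Y-\gamma\trans B$. The model and target are
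\begin{equation}\label{eq:model}
 \mE(\rho_\gamma\mid S)=0,\qquad \tau=\gamma\trans\mE B_\Delta .
\end{equation}
Under the proxy and completeness conditions of \citet{Miao2018}, $\tau$ is the ATE. As in Theorem~2(ii) of \citet{AiShan2025}, optimality refers to the observed-data model \eqref{eq:model}.

Fix a parameter value $\gamma_0$ and a constant $\Lambda\ge2$. Write $\rho=\rho_{\gamma_0}$, $\Delta=\gamma_0\trans B_\Delta$ and $\tau_P=\mE_P\Delta$. Fix also a known product probability measure $\nu=\nu_Y\otimes\nu_W$ for $(Y,W)$.

\begin{assumption}\label{ass}
The model and the law $P$ satisfy:
\begin{enumerate}[(i)]
\item (Boundedness) $p$, $|Y|$, $\|B(\cdot)\|$ and $\|\gamma_0\|$ are at most $\Lambda$;
\item (Positivity) $P\{(Y,W)\in\cdot\mid S\}\ge\nu/\Lambda$ almost surely, and $\var_\nu(Y)\ge1/\Lambda$;
\item (Bridge) $\mE_P(\rho\mid S)=0$.
\end{enumerate}
\end{assumption}

Part (ii) holds if $(Y,W)$ has a conditional density bounded below on some rectangle, or has finitely many values with conditional probabilities bounded below. The law of $S$ is unrestricted. No smoothness is required of $D(S)=\mE_P(B\mid S)$ or $\sigma^2(S)=\mE_P(\rho^2\mid S)$, and $\mE_P(DD\trans)$ may be singular.

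Throughout, $c$ denotes a positive constant that depends only on $\Lambda$ and may change between occurrences. We fix an integer $L\ge L_0(\Lambda)$, with $L_0$ sufficiently large, a sample size $N$, a radius $r$ and a penalty $\lambda$ such that
\begin{equation}\label{eq:range}
 L/\sqrt N\le r\le 1/L,\qquad \lambda=Nr^2/L .
\end{equation}

\subsection{The estimation problem}

Let $k(y)=(y-\mE_\nu Y)/\var_\nu(Y)$, and define
\[
 \calK f(s)=\int k(y)f(y,w,s)\,d\nu(y,w),\qquad \Pi_\gamma f=f-\rho_\gamma\,\calK f .
\]
Thus $\calK f$ is the slope of $f$ in the outcome. It vanishes on functions of $(W,S)$, and $\calK(t\rho_\gamma)=t$ for every function $t(S)$. For a law $\mu$, define $\mu_\gamma$ by $\int f\,d\mu_\gamma=\int\Pi_\gamma f\,d\mu$. Equivalently, $\mu_\gamma$ has the same law of $S$ as $\mu$, and
\begin{equation}\label{eq:mugamma}
 \mu_\gamma(dy,dw\mid S)=\mu(dy,dw\mid S)-\mE_\mu(\rho_\gamma\mid S)\,k(y)\,\nu(dy,dw).
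\end{equation}
This adjustment enforces \eqref{eq:model} at $\gamma$ and preserves the law of $(W,S)$. It leaves $\mu$ unchanged if $\mu$ already satisfies \eqref{eq:model} at $\gamma$. The neighborhood of $P$ is
\[
 \calN(P)=\Big\{(\mu,\gamma):\ \Big|\frac{d\mu}{dP}-1\Big|\le r,\quad
 \Big\|\frac{d\mu}{dP}-1\Big\|_{L^2(P)}\le\frac{L}{\sqrt N},\quad \|\gamma-\gamma_0\|\le r\Big\}.
\]
On this set $|\mE_\mu(\rho_\gamma\mid S)|\le cr$. By positivity, $\mu_\gamma$ is therefore a probability law with $|d\mu_\gamma/dP-1|\le cr$. Its ATE is $\tau(\mu,\gamma)=\gamma\trans\mE_\mu B_\Delta$. The local risk of an estimator $T=T(O_1,\ldots,O_N)$ is
\[
 R(T,P)=\sup_{(\mu,\gamma)\in\calN(P)}N\,\mE_{\mu_\gamma}\{T-\tau(\mu,\gamma)\}^2 .
\]
For $r=L/\sqrt N$ this is the usual local minimax risk over a root-$N$ neighborhood in the model. A larger $r$ stretches the neighborhood along the $p$ directions that move $\gamma$, which is needed to see rates slower than root-$N$.

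\subsection{The learning problem}

A \emph{learner} maps a sample to a function $\wh t(S)$. The loss of a weight function $t$ is
\begin{equation}\label{eq:loss}
 \ell_P(t)=\mE_P\{\Delta-\tau_P+t(S)\rho\}^2+\lambda\,\|\mE_P(tB-B_\Delta)\|^2 .
\end{equation}
The first term is the variance of a one-step estimator. The second penalizes imbalance of the bridge features, as in the balancing literature \citep{HirshbergWager2021}.

Suppose that $\mE_P(DD\trans)$ is nonsingular. Among weights with zero imbalance, the first term is minimized by
\begin{equation}\label{eq:tstar}
 t_P^*=\big[\kappa\trans D-\mE_P\{\rho(\Delta-\tau_P)\mid S\}\big]/\sigma^2,
\end{equation}
where $\kappa$ is chosen to make the imbalance zero. This is the function $t$ in Theorem~1 of \citet{AiShan2025}, and $\ell_P(t_P^*)$ is their bound $V_\tau(P)$.

For any nonempty class $\calP$ of laws satisfying Assumption~\ref{ass}, put
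\[
 \calR_N=\inf_T\sup_{P\in\calP}R(T,P),\qquad
 \calV_n=\inf_{\wh t}\sup_{P\in\calP}\mE_P\,\ell_P(\wh t),
\]
where $\wh t$ uses $n$ observations and $\lambda$ is held at its value in \eqref{eq:range}. Estimators and learners may be randomized, and may depend on $\calP$, $\gamma_0$ and $\nu$. They do not know which member of $\calP$ is relevant. Classical efficiency theory corresponds to a class with one member.

\section{Estimation}\label{sec:est}

For a symmetric function $f$ of $m$ observations, let $\Pi_\gamma^{\otimes m}f$ be the result of applying $\Pi_\gamma$ in each argument. Let $\mU_nf$ be the average of $f$ over all subsets of size $m$ of a sample of size $n$. If the sample comes from $\mu$, then $\mU_n\Pi_\gamma^{\otimes m}f$ is unbiased for the mean of $f$ under $\mu_\gamma$. The operator $\Pi_\gamma$ is not positive, so a single term can be exponentially large in $m$. Nevertheless, Lemma~\ref{lem:sim} shows that the variance of the average is at most $cm/n$ times the variance of $f$ under $\mu_\gamma$, once $n/m$ exceeds a constant.

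\subsection{From a learner to an estimator}\label{ssec:forward}

Let $\wh t$ use $n\le N/L^3$ observations. By convexity of $\ell_P$, we may take it to be symmetric and nonrandomized. Split the $N$ observations into two parts of size $N_1=\lfloor N/\sqrt L\rfloor$ and a remainder $I$. On the first part compute $\wt t=\mU_{N_1}\Pi_{\gamma_0}^{\otimes n}\wh t$. On the second compute a pilot $\wt\gamma$ with $\|\wt\gamma-\gamma_0\|\le r$. Set
\begin{equation}\label{eq:onestep}
 \wh\tau=\frac1{|I|}\sum_{i\in I}\big\{\wt\gamma\trans B_{\Delta,i}+\wt t(S_i)(Y_i-\wt\gamma\trans B_i)\big\}.
\end{equation}
The relative error of the pilot is measured by
\[
 \eta_P^2=r^{-2}\sup_{(\mu,\gamma)\in\calN(P)}\mE_{\mu_\gamma}\|\wt\gamma-\gamma\|^2 .
\]
The trivial pilot $\wt\gamma=\gamma_0$ has $\eta_P=1$.

\subsection{From an estimator to a learner}\label{ssec:backward}

Let $T$ be any estimator. Averaging over its randomization and over permutations, and truncating it to the range of $\tau$, does not increase its risk. We therefore take $T$ to be nonrandomized, symmetric and bounded. From $n>N$ observations compute
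\begin{equation}\label{eq:implied}
 \wh\varphi_\gamma(o)=N\,\mU_n\Pi_\gamma^{\otimes(N-1)}T(o,\cdot),\qquad
 \wh t_\gamma=\calK\wh\varphi_\gamma,\qquad
 \wh t=\int\wh t_\gamma\,\varpi(\gamma)\,d\gamma .
\end{equation}
Here $\varpi$ is a smooth density on the ball $\|\gamma-\gamma_0\|\le r$, symmetric about $\gamma_0$ and vanishing on the boundary, with $\int\|\nabla\varpi\|\le c/r$. The function $\wh t(s)$ is the weight that $T$ implicitly gives to the outcome of a unit with $S=s$.

This learner already has loss at most $c\{1+R(T,P)\}$ when $n$ is a large multiple of $N$. To obtain the leading constant, we reweight the data in a direction that increases the bias of $T$, and repeat. The bias is bounded on $\calN(P)$, so its gradient must be small on average along this path. Where the gradient is small, the linear part of $T$ is close to $\Delta-\tau_P+t\rho$, and the loss of $t$ is at most about $R(T,P)$. The supplement gives the full construction.

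\section{Finite-sample properties}\label{sec:main}

All results in this section are under \eqref{eq:range}. The first is the main theorem.

\begin{theorem}\label{thm:back}
Let $T$ be any estimator based on $N$ observations, and let $v\ge1$. There is a learner $\wh t$ based on $LN$ observations such that
\[
 \mE_P\,\ell_P(\wh t)\le R(T,P)+cL^{-1/16}v
\]
simultaneously for all $P$ that satisfy Assumption~\ref{ass} and $R(T,P)\le v$.
\end{theorem}

No regularity of $T$ is assumed, and $v$ may grow with $N$. The converse is as follows.

\begin{theorem}\label{thm:forward}
Let $\wh t$ be any learner based on at most $N/L^3$ observations. For every $P$ satisfying Assumption~\ref{ass}, the estimator \eqref{eq:onestep} satisfies
\[
 1+R(\wh\tau,P)\le\big(1+cL^{-1/2}+cL\eta_P^2\big)\big\{1+\mE_P\,\ell_P(\wh t)\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $\calP$ be any nonempty class of laws satisfying Assumption~\ref{ass}.
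\begin{enumerate}[(i)]
\item Without further conditions,
\[
 (1-cL^{-1/16})(1+\calV_{LN})\le1+\calR_N\le cL\,(1+\calV_{\lfloor N/L^3\rfloor}).
\]
\item If some pilot has $\sup_{P\in\calP}\eta_P^2\le2\Lambda L^{-3/2}$, the factor $cL$ can be replaced by $1+cL^{-1/2}$.
\item Let $r=L/\sqrt N$, so that $\lambda=L$. Suppose that for every $N\ge L^4$ some pilot has mean squared error at most $\Lambda/N_1$ on all the neighborhoods. Then
\[
 |\calR_N-\calV_N|\le cL^{-1/16}(1+\calV_N)
\]
for all $N=2^j\ge L^4$, with at most $cL^{1/16}\log^2L$ exceptional values of $j$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $r$ and $L$, the condition in (ii) holds for large $N$ whenever $\gamma$ can be estimated uniformly consistently on the neighborhoods, however slowly. The condition in (iii) holds, after enlarging $\Lambda$, if a known bounded vector $u(S)\in\mR^p$ has $\mE_P(uB\trans)$ uniformly nonsingular. Indeed, take the instrumental variable estimator with instrument $u$ and project it onto the ball. Its sample Jacobian has a bounded inverse except with probability $O(1/N_1)$. When it does, the error is at most a constant times the norm of the sample mean of $u\rho_\gamma$.
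\end{remark}

The next result concerns the premise of \citet{AiShan2025}. An efficient estimator need not model the optimal weights, but it must contain enough information to recover them.

\begin{corollary}\label{cor}
Suppose that every $P\in\calP$ satisfies Assumption~\ref{ass} and that the eigenvalues of $\mE_P(DD\trans)$ are at least $1/\Lambda$. Let $\varepsilon\in[0,1]$. If some estimator has $R(T,P)\le V_\tau(P)+\varepsilon$ on $\calP$, then some learner based on $LN$ observations has
\[
 \sup_{P\in\calP}\mE_P\|\wh t-t_P^*\|_{L^2(P)}^2\le c(\varepsilon+L^{-1/16}).
\]
\end{corollary}

\section{High-dimensional examples}\label{sec:ex}

Let the confounder $U$ be uniform on $\{-1,1\}$, and let $X$ be an independent standard normal vector. Write $A'=2A-1$. Given $(U,X)$, the variables $W,A',Z\in\{-1,1\}$ and $Y\in\{-y_*,0,y_*\}$ are independent, with conditional moments
\[
 \mE W=\mE A'=U/2,\qquad \mE Z=af(X)U,\qquad \mE Y=\beta U,\qquad \mE Y^2=s(X)-2\beta^2 .
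\]
Here $a\in(0,1/2]$ is the strength of the treatment proxy, $f$ takes the values $\pm1$, and $0<s_-\le s\le s_+$. Take $y_*=2\sqrt{s_+}$ and $\beta=s_-/(4y_*)$. All conditional probabilities of $(Y,W)$ are then bounded below. Assumption~\ref{ass} holds with $B=(1,W,A)\trans$, $\gamma_0=(0,2\beta,0)\trans$, uniform $\nu$, and $\Lambda$ depending only on $s_\pm$. Moreover $\Delta=0$ and $\sigma^2(S)=s(X)$.

\begin{theorem}\label{thm:ex}
\begin{enumerate}[(i)]
\item (Hidden heteroskedasticity.) Let $a=1/2$, $f=1$ and $r=L/\sqrt N$. Fix $\alpha_1,\ldots,\alpha_J\in(0,1)$ and split $X$ into blocks $X_j\in\mR^{d_j}$. Let $\calP$ consist of the laws with
\[
 s(X)=\prod_{j=1}^J\{1+\alpha_j\sign(\theta_j\trans X_j)\},\qquad\|\theta_j\|=1 .
\]
If $d_j/N\to0$ for $j\le J_0$ and $d_j/N\to\infty$ for $j>J_0$, then
\[
 \lim_{L\to\infty}\limsup_{N\to\infty}\Big|\calR_N-\frac{32}{3}\prod_{j\le J_0}(1-\alpha_j^2)\Big|=0,
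 \qquad\text{whereas}\qquad V_\tau=\frac{32}{3}\prod_{j\le J}(1-\alpha_j^2).
\]
\item (Hidden proxy relevance.) Let $s=1$ and $X\in\mR^d$, and let $\calP$ consist of the laws with $f(X)=\sign(\theta\trans X)$, $\|\theta\|=1$. Under \eqref{eq:range}, for all $a\in(0,1/2]$ and $d\ge1$,
\[
 \frac{\calR_N}{N}\asymp\min\Big\{r^2,\ \frac1{Na^2}+\frac{d}{N^2a^4}\Big\},
\]
with constants depending only on $L$.
\end{enumerate}
\end{theorem}

In (i), proximal two-stage least squares with instruments $(1,Z,A)$ has asymptotic variance $32/3$. When $J_0=0$ this is the minimax value, although $V_\tau$ may be arbitrarily smaller. In (ii), the term $d/(N^2a^4)$ matches the rate known for many linear instruments \citep{ChaoSwanson2005}. When $Na^2\ll d\ll N^2a^4$, the first stage cannot be estimated consistently but the ATE can. Theorem~\ref{thm:minimax} still applies, because a weight that is only slightly correlated with the first stage can balance the features, at the price of a large variance.

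\section{Discussion}\label{sec:disc}

Within Assumption~\ref{ass}, the search for a more precise estimator of the ATE reduces to the search for a better learner of one function under the loss \eqref{eq:loss}. Lower bounds reduce in the same way, so that an ordinary information inequality for a prediction problem gives a minimax bound for the ATE.

The results have limits. They do not determine the minimax constant when the learning curve falls substantially between $N/L^3$ and $LN$, as it can when the number of instruments is proportional to $N$. The exponents of $L$ have not been optimized, and the subsample averages are existence devices rather than practical algorithms. The bridge is linear with bounded dimension, and the procedures are local to $\gamma_0$. Finally, we use only the moment restriction \eqref{eq:model}, and not any further restrictions implied by the latent variable model.

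\begin{thebibliography}{99}
\bibitem[Ai and Chen(2012)]{AiChen2012} Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170, 442--457.
\bibitem[Ai and Shan(2025)]{AiShan2025} Ai, C. and Shan, J. (2025). Efficient estimation of average treatment effects with unmeasured confounding and proxies. arXiv:2501.02214.
\bibitem[Angrist and Krueger(1995)]{AngristKrueger1995} Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.
\bibitem[Balakrishnan et al.(2023)]{Balakrishnan2023} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Belloni et al.(2012)]{Belloni2012} Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.
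\bibitem[Brown and Newey(1998)]{BrownNewey1998} Brown, B. W. and Newey, W. K. (1998). Efficient semiparametric estimation of expectations. \emph{Econometrica} 66, 453--464.
\bibitem[Buja and Stuetzle(2006)]{BujaStuetzle2006} Buja, A. and Stuetzle, W. (2006). Observations on bagging. \emph{Statist. Sinica} 16, 323--351.
\bibitem[Chamberlain(1987)]{Chamberlain1987} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\bibitem[Chao and Swanson(2005)]{ChaoSwanson2005} Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\bibitem[Chen and Xie(2025)]{ChenXie2025} Chen, X. and Xie, H. (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683.
\bibitem[Cui et al.(2024)]{Cui2024} Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.} 119, 1348--1359.
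\bibitem[Gill and Levit(1995)]{GillLevit1995} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Gu et al.(2026)]{Gu2026} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Hahn(2002)]{Hahn2002} Hahn, J. (2002). Optimal inference with many instruments. \emph{Econometric Theory} 18, 140--168.
\bibitem[Hirshberg and Wager(2021)]{HirshbergWager2021} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\bibitem[Hoeffding(1948)]{Hoeffding1948} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Hu and Simchi-Levi(2026)]{Hu2026} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
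\bibitem[Klaassen(1987)]{Klaassen1987} Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\bibitem[Kothari and Livni(2018)]{KothariLivni2018} Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. In \emph{Innovations in Theoretical Computer Science}.
\bibitem[Miao et al.(2018)]{Miao2018} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Mikusheva and Sun(2022)]{MikushevaSun2022} Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econom. Stud.} 89, 2663--2686.
\bibitem[Mou et al.(2022)]{Mou2022} Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
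\bibitem[Newey(1990)]{Newey1990} Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58, 809--837.
\bibitem[Robins and Ritov(1997)]{RobinsRitov1997} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}\Large\bf SUPPLEMENT\end{center}

\section{Preliminaries}

\noindent\textbf{Norms.} Fix $P$ satisfying Assumption~\ref{ass}. Until the examples, every law considered has density within $1\pm cr\subset[1/2,2]$ with respect to $P$. Their $L^2$ norms $\|\cdot\|_Q$ therefore agree up to a factor $1+cr$, and we drop the subscript when a constant factor is irrelevant. Positivity and $|k|\le2\Lambda^2$ give, for $\|\gamma-\gamma_0\|\le r$,
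\begin{equation}\label{eq:bounds}
 \|\calK f\|+\|\Pi_\gamma f\|\le c\|f\|,\qquad \sigma^2\ge\Lambda^{-2},\qquad \|t\|^2\le c\{1+\ell_P(t)\}.
\end{equation}
We also use $\Pi_\gamma1=1$, $\calK\Pi_\gamma=0$ and $\nabla_\gamma\Pi_\gamma f=B\,\calK f$. If $\mu'=(1+g)\mu$, then $\mu'_\gamma=(1+g_\gamma)\mu_\gamma$, where
\begin{equation}\label{eq:ggamma}
 \mE_{\mu_\gamma}(fg_\gamma)=\mE_\mu(g\,\Pi_\gamma f)\ \text{ for all } f,
 \qquad\text{and hence}\qquad \|g_\gamma\|\le c\|g\| .
\end{equation}
We write $\clip_H$ for truncation to $[-H,H]$.

\medskip\noindent\textbf{Hoeffding decomposition.} Let $f$ be a symmetric, square-integrable function of $m$ observations, with values in a separable Hilbert space. Under a law $Q$ it has an orthogonal expansion
$f=\sum_{I\subset\{1,\ldots,m\}}f_{|I|}(O_I)$.
Each kernel $f_j$ is symmetric and degenerate, meaning that it integrates to zero under $Q$ in each argument. It is obtained by integrating out $m-j$ arguments of $f$ and centering in each of the others. Put $v_j(f,Q)=\binom mj\mE_Q\|f_j\|^2$. Then $v_0(f,Q)=\|\mE_Qf\|^2$ and $\sum_{j\ge0}v_j(f,Q)=\mE_Q\|f\|^2$.

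\section{Intermediate lemmas}

\begin{lemma}[Signed simulation]\label{lem:sim}
Let $\|\gamma-\gamma_0\|\le r$, and let $Q$ and $Q_\gamma$ have densities in $[1/2,2]$ with respect to $P$. For a sample of size $n\ge m$ from $Q$, the statistic $\mU_n\Pi_\gamma^{\otimes m}f$ has mean $\mE_{Q_\gamma}f$, and
\[
 v_j(\mU_n\Pi_\gamma^{\otimes m}f,\,Q)\le(cm/n)^j\,v_j(f,Q_\gamma),\qquad j\ge0 .
\]
\end{lemma}

\begin{proof}
Let $f_j$ be the kernels of $f$ under $Q_\gamma$. Since $\Pi_\gamma1=1$,
\[
 \mU_n\Pi_\gamma^{\otimes m}f=\sum_{j=0}^m\frac{\binom mj}{\binom nj}\sum_{I\subset\{1,\ldots,n\},\,|I|=j}(\Pi_\gamma^{\otimes j}f_j)(O_I).
\]
Because $\int\Pi_\gamma g\,dQ=\int g\,dQ_\gamma$, the kernel $\Pi_\gamma^{\otimes j}f_j$ is degenerate under $Q$. The display is thus the Hoeffding decomposition under $Q$. By \eqref{eq:bounds}, $\mE_Q\|\Pi_\gamma^{\otimes j}f_j\|^2\le c^j\mE_{Q_\gamma}\|f_j\|^2$. Finally $\binom mj/\binom nj\le(m/n)^j$.
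\end{proof}

\begin{lemma}[Change of law]\label{lem:change}
If $Q=(1+\omega)P$ is a probability law with $|\omega|\le1$, then
\[
 v_j(f,Q)\le4^j\exp(2m\|\omega\|_P^2)\,\mE_P\|f\|^2,\qquad j\ge0 .
\]
\end{lemma}

\begin{proof}
Let $f_l$ be the kernels under $P$. The kernel of order $j$ under $Q$ is obtained by centering, in each of its $j$ arguments, the function
\[
 \sum_{l=0}^{m-j}\binom{m-j}{l}\int f_{j+l}(o_1,\ldots,o_j,\cdot)\,\omega^{\otimes l}\,dP^{l},
\]
since centering removes all terms that omit one of these arguments. Centering is a contraction in $L^2(Q^j)$, and $dQ^j/dP^j\le2^j$. The Cauchy--Schwarz inequality and the identity $\binom mj\binom{m-j}l=\binom m{j+l}\binom{j+l}j$ give
\[
 v_j(f,Q)\le2^j\Big\{\sum_l\binom{j+l}{j}\binom{m-j}{l}\|\omega\|_P^{2l}\Big\}\sum_lv_{j+l}(f,P).
\]
Now use $\binom{j+l}j\le2^{j+l}$ and $\binom{m-j}l\le m^l/l!$.
\end{proof}

For the next two lemmas, let $T$ be symmetric and bounded, with $R:=R(T,P)\le v$ and $v\ge1$. For $(\mu,\gamma)\in\calN(P)$ define the H\'ajek projection and its slope,
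\[
 \varphi_\gamma(o)=N\{\mE_{\mu_\gamma}(T\mid O_1=o)-\mE_{\mu_\gamma}T\},\qquad t_\gamma=\calK\varphi_\gamma .
\]
Then $\|\varphi_\gamma\|_{\mu_\gamma}^2=Nv_1(T,\mu_\gamma)\le R$. Compute \eqref{eq:implied} and $\wh F(\gamma)=\mU_n\Pi_\gamma^{\otimes N}T$ from a sample of size $n$ from $\mu$, where $n/N$ exceeds a sufficiently large constant. An unsubscripted $\mE$ averages over this sample. Expressions such as $\mE_\mu(\wh tB)$ hold the sample fixed.

\begin{lemma}[Implied weights]\label{lem:implied}
For every $(\mu,\gamma)\in\calN(P)$:
\begin{enumerate}[(a)]
\item $\mE\{\wh F(\gamma)-\tau(\mu,\gamma)\}^2\le cv/N$;
\item $\mE\var_{\mu_\gamma}(\wh\varphi_\gamma-\varphi_\gamma)\le cvN/n$;
\item $\mE\|\nabla\wh F(\gamma)-\mE_\mu(\wh t_\gamma B)\|^2\le cv/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_j=v_j(T,\mu_\gamma)$, so that $\sum_{j\ge1}v_j\le v/N$. By Lemma~\ref{lem:sim}, $\wh F(\gamma)$ has the same mean as $T$ has under $\mu_\gamma$, and no larger variance. This gives (a).

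For (b), consider the function of $N-1$ observations
\[
 f=N\Big\{T(\cdot,O_2,\ldots,O_N)-\int T(o,O_2,\ldots,O_N)\,d\mu_\gamma(o)\Big\},
\]
with values in $L^2(\mu_\gamma)$. Its mean is $\varphi_\gamma$, and its kernel of order $j$ is $NT_{j+1}$. Hence $v_j(f,\mu_\gamma)=N(j+1)v_{j+1}$. The function $\wh\varphi_\gamma$ differs from $\mU_n\Pi_\gamma^{\otimes(N-1)}f$ by a constant. Lemma~\ref{lem:sim} bounds the left side of (b) by $\sum_{j\ge1}(cN/n)^jN(j+1)v_{j+1}\le cvN/n$.

For (c), let $\wh t_{\gamma,-i}$ be computed without observation $i$. The average of these $n$ functions is $\wh t_\gamma$. The function $\wh F$ is a polynomial in $\gamma$, and $\nabla_\gamma\Pi_\gamma=B\calK$ gives
\[
 \nabla\wh F(\gamma)=\frac1n\sum_{i=1}^nB_i\,\wh t_{\gamma,-i}(S_i).
\]
The vector in (c) is therefore $n^{-1}\sum_i\xi_i$, where $\xi_i=B_i\wh t_{\gamma,-i}(S_i)-\mE_\mu(B\wh t_{\gamma,-i})$. Expanding $\wh t_{\gamma,-i}$ under $\mu$ gives $\xi_i=\sum_{I\not\ni i}\xi_{i,I}$, where $\xi_{i,I}$ is degenerate in the observations indexed by $I\cup\{i\}$. By Lemma~\ref{lem:sim} and \eqref{eq:bounds},
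\[
 \sum_{|I|=j}\mE\|\xi_{i,I}\|^2\le c(cN/n)^jN(j+1)v_{j+1}.
\]
Terms with different sets $I\cup\{i\}$ are orthogonal, and each set of size $j+1$ arises from $j+1$ pairs $(i,I)$. Thus
\[
 \mE\Big\|\sum_i\xi_i\Big\|^2\le cn\sum_{j\ge0}(j+1)^2(cN/n)^jNv_{j+1}\le cnv. \qedhere
\]
\end{proof}

Call $\mu$ \emph{admissible} if $(\mu,\gamma_0)\in\calN(P)$. For such $\mu$ define the averaged weight, the averaged bias and its gradient:
\begin{align*}
 t_\mu&=\int t_\gamma\,\varpi\,d\gamma,\qquad
 b(\mu)=\int\{\mE_{\mu_\gamma}T-\tau(\mu,\gamma)\}\,\varpi\,d\gamma,\\
 e_\mu&=\int\Pi_\gamma\varphi_\gamma\,\varpi\,d\gamma-(\Delta-\mE_\mu\Delta).
\end{align*}
Then $|b(\mu)|\le\sqrt{v/N}$, $\mE_\mu e_\mu=0$ and $\|t_\mu\|+\|e_\mu\|\le c\sqrt v$. Let $\wh e$ be the function $\int\Pi_\gamma\wh\varphi_\gamma\varpi\,d\gamma-\Delta$ minus its average over $n$ further observations from $\mu$.

\begin{lemma}\label{lem:avg}
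For admissible $\mu$:
\begin{enumerate}[(a)]
\item $\mE\|\wh t-t_\mu\|^2+\mE\|\wh e-e_\mu\|^2\le cvN/n$;
\item $\mE\|\mE_\mu(\wh tB-B_\Delta)\|^2\le cv/(Nr^2)$;
\item if $\mu'=(1+g)\mu$ is admissible and $N\|g\|^2$ is below a sufficiently small constant, then
\[
 |b(\mu')-b(\mu)-\mE_\mu(e_\mu g)|\le c\sqrt{vN}\,\|g\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\calK$ removes constants and $\Pi_\gamma$ preserves them. Part (a) thus follows from Lemma~\ref{lem:implied}(b), \eqref{eq:bounds} and Jensen's inequality. The empirical centering of $\wh e$ adds at most $cv/n$.

For (b), note that $\nabla_\gamma\tau(\mu,\gamma)=\mE_\mu B_\Delta$. Integration by parts gives
\[
 \mE_\mu(\wh tB-B_\Delta)=\int\{\mE_\mu(\wh t_\gamma B)-\nabla\wh F(\gamma)\}\varpi\,d\gamma
 -\int\{\wh F(\gamma)-\tau(\mu,\gamma)\}\nabla\varpi\,d\gamma .
\]
Apply Minkowski's inequality and parts (a) and (c) of Lemma~\ref{lem:implied}.

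For (c), let $g_\gamma$ be as in \eqref{eq:ggamma}, and put $x=N\|g_\gamma\|_{\mu_\gamma}^2\le1$. The likelihood ratio $\prod_{i\le N}\{1+g_\gamma(O_i)\}$ equals $1+\sum_ig_\gamma(O_i)$ plus a centered remainder with second moment at most $e^x-1-x\le x^2$. Hence
\[
 |\mE_{\mu'_\gamma}T-\mE_{\mu_\gamma}T-\mE_{\mu_\gamma}(\varphi_\gamma g_\gamma)|\le x\sqrt{v/N}.
\]
Use \eqref{eq:ggamma} and integrate over $\gamma$. By symmetry of $\varpi$, the target contributes $\int\{\tau(\mu',\gamma)-\tau(\mu,\gamma)\}\varpi\,d\gamma=\mE_\mu(\Delta g)$.
\end{proof}

\begin{lemma}\label{lem:post}
Let $\theta$ be uniform on the unit sphere of $\mR^d$, and let $f_\theta(x)=\sign(\theta\trans x)$. Let $\bar f$ be the posterior mean of $f_\theta$ given data whose mutual information with $\theta$ is $\mathcal I$. In the standard Gaussian $L^2$ norm, $\mE\|\bar f\|^2\le c(1+\mathcal I)/d$.
\end{lemma}

\begin{proof}
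We have
$\langle f_\theta,f_{\theta'}\rangle=(2/\pi)\arcsin(\theta\trans\theta')\le(2/\pi)\theta\trans\theta'+(\theta\trans\theta')^2$.
Under the prior, every unit vector $u$ satisfies $\mE\exp(xu\trans\theta)\le\exp\{x^2/(2d)\}$ and $\mE\exp\{d(u\trans\theta)^2/4\}\le\sqrt2$. Let $\mathcal D$ be the Kullback--Leibler divergence of the posterior from the prior. The inequality $\mE_{\rm post}G\le\mathcal D+\log\mE_{\rm prior}e^G$ yields
\[
 \|\mE_{\rm post}\theta\|^2\le2\mathcal D/d,\qquad \mE_{\rm post}(u\trans\theta)^2\le4(1+\mathcal D)/d .
\]
Average the first inequality of the proof over two independent posterior draws, and use $\mE\mathcal D=\mathcal I$.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:back}}

\begin{proof}
As in Section~\ref{ssec:backward}, take $T$ nonrandomized, symmetric and bounded. Set
\[
 1/\delta=\lfloor(L/25)^{1/8}\rfloor,\qquad m=\delta^{-2},\qquad n=\delta^{-6}N,\qquad H=\delta^2r\sqrt N .
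\]
By \eqref{eq:range}, $r\le\delta$, $1/\delta\le H\le\sqrt N$ and $\lambda\le\delta^8Nr^2\le N$. The number $\delta$ is as small as needed because $L\ge L_0$.

\medskip\noindent\emph{Step 1: the learner.}
Put $\mu^0=P$. For $j=0,\ldots,m-1$, use $2n$ fresh observations from $\mu^j$ to compute the functions $\wh t_j$ and $\wh e_j$ of Lemma~\ref{lem:avg}. Then set
\[
 a_j=\clip_H(\wh e_j/\sqrt v),\qquad d\mu^{j+1}\propto(1+\delta a_j/\sqrt N)\,d\mu^j .
\]
Each factor lies within $1\pm\delta^3r$. The unnormalized density of $\mu^j$ with respect to $P$ is therefore a known function with values in $1\pm2\delta r$, and $|d\mu^j/dP-1|\le r$ always.

We obtain the $2n$ observations by rejection sampling from $10n$ observations of $P$, with acceptance probability at least $1/2$. By Chebyshev's inequality this fails with probability at most $c/n$. Given success, the first $2n$ accepted observations are independent with law $\mu^j$. Define the candidate
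\[
 t^\dagger=\frac1m\sum_{j<m}t_j^+,\qquad t_j^+=\clip_{H\sqrt v}(\wh t_j),
\]
and put $t^\dagger=0$ if any sampling step fails.

Let $P_N$ and $P_N'$ be the empirical means of two further independent samples of size $N$. Output $t^\dagger$ if
\begin{equation}\label{eq:screen}
 P_N(t^\dagger)^2\le v/\delta\qquad\text{and}\qquad\lambda\|P_N'(t^\dagger B-B_\Delta)\|^2\le v/\delta .
\end{equation}
Otherwise output the function $\wh t$ in \eqref{eq:implied}, computed from $n$ fresh observations of $P$. By Lemma~\ref{lem:avg}(a,b), this fallback has expected loss at most $cv$. The construction does not use knowledge of $P$, and it needs at most $10mn+2N+n\le LN$ observations.

\medskip\noindent\emph{Step 2: the gradient is small on average.}
Write $e_j=e_{\mu^j}$. Call step $j$ good if its sampling succeeds and
\begin{equation}\label{eq:good}
 \|\wh t_j-t_{\mu^j}\|+\|\wh e_j-e_j\|\le\delta\sqrt v,\qquad
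 \|\mE_{\mu^j}(\wh t_jB-B_\Delta)\|\le\frac{\sqrt{v/N}}{\delta^2r}.
\end{equation}
If $\mu^j$ is admissible, Lemma~\ref{lem:avg} and Markov's inequality show that step $j$ is good with conditional probability at least $1-c\delta^4$. In that case $\|a_j\|\le c$, and $\mu^{j+1}=(1+g_j)\mu^j$ with
\[
 g_j=z_j\delta\,(a_j-\mE_{\mu^j}a_j)/\sqrt N,\qquad z_j\in[1/2,2],\qquad\|g_j\|\le c\delta/\sqrt N .
\]
As long as all earlier steps are good, it follows by induction that
\begin{equation}\label{eq:drift}
 \|d\mu^j/dP-1\|_P\le cm\delta/\sqrt N=c/(\delta\sqrt N)\le L/\sqrt N,
\end{equation}
so $\mu^j$ is admissible. The event $G$ that all $m$ steps are good thus has probability at least $1-c\delta^2$.

Work on $G$. Put $\bar e_j=e_j/\sqrt v$ and
\[
 \Psi_j=\mE_{\mu^j}\{\bar e_j\clip_H(\bar e_j)\}=\mE_{\mu^j}\min(\bar e_j^{\,2},H|\bar e_j|)\le c .
\]
Truncation is a contraction, so $\mE_{\mu^j}(\bar e_ja_j)\ge\Psi_j-c\delta$. By Lemma~\ref{lem:avg}(c),
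\[
 \sqrt{N/v}\,\{b(\mu^{j+1})-b(\mu^j)\}\ge\delta\Psi_j/2-c\delta^2 .
\]
The left sides sum to at most $2$, because $\mu^0$ and $\mu^m$ are admissible. Therefore
\begin{equation}\label{eq:psi}
 \frac1m\sum_{j<m}\Psi_j\le c\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the loss of the candidate on $G$.}
Fix $j$, and take norms and inner products under $\mu^j$. We have $\|\wh t_j\|\le c\sqrt v$, so
\begin{equation}\label{eq:clip}
 \mE_{\mu^j}|\wh t_j-t_j^+|\le\frac{\|\wh t_j\|^2}{H\sqrt v}\le\frac{c\sqrt v}{H}.
\end{equation}
Combine \eqref{eq:good} and \eqref{eq:clip}, and pass from $\mu^j$ to $P$ by \eqref{eq:drift} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:imb}
 \lambda\|\mE_P(t_j^+B-B_\Delta)\|^2\le\frac{c\lambda v}{\delta^4Nr^2}\le c\delta v .
\end{equation}

Let $\bar\varphi=\int\varphi_\gamma\varpi\,d\gamma$, computed at $\mu^j$. Then $\|\bar\varphi\|^2\le(1+cr)R$, where $R=R(T,P)$. We have $\varphi_\gamma=\Pi_\gamma\varphi_\gamma+\rho_\gamma t_\gamma$, $|\rho_\gamma-\rho|\le cr$ and $|\mE_{\mu^j}\Delta-\tau_P|\le cr$. Together with \eqref{eq:good}, these imply
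\begin{equation}\label{eq:decomp}
 \Delta-\tau_P+\rho\wh t_j=\bar\varphi-e_j+\zeta,\qquad\|\zeta\|\le c\delta\sqrt v .
\end{equation}
Put $\psi=\Delta-\tau_P+\rho t_j^+$, so that $\|\psi\|\le c\sqrt v$ and $|\psi|\le cH\sqrt v$. Since $(\wh t_j-t_j^+)t_j^+\ge0$, inequality \eqref{eq:clip} gives
\[
 \langle\rho(\wh t_j-t_j^+),\psi\rangle\ge-c\sqrt v/H\ge-c\delta v .
\]
The part of $\bar e_j$ on $\{|\bar e_j|\le H\}$ has $L^2$ norm at most $\sqrt{\Psi_j}$, and the rest has $L^1$ norm at most $\Psi_j/H$. Hence $|\langle e_j,\psi\rangle|\le cv\sqrt{\Psi_j}$. Taking the inner product of \eqref{eq:decomp} with $\psi$ yields
\[
 \|\psi\|^2\le\tfrac12\|\bar\varphi\|^2+\tfrac12\|\psi\|^2+cv(\sqrt{\Psi_j}+\delta).
\]
It follows that $\mE_P\psi^2\le R+cv(\sqrt{\Psi_j}+\delta)$. By \eqref{eq:psi}, \eqref{eq:imb} and convexity of $\ell_P$,
\begin{equation}\label{eq:onG}
 \ell_P(t^\dagger)\le R+c\sqrt\delta\,v\qquad\text{on } G .
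\end{equation}

\medskip\noindent\emph{Step 4: the expected loss.}
Condition on everything used to build $t^\dagger$. Always $|t^\dagger|\le\sqrt{Nv}$. Put $x=\mE_P(t^\dagger)^2$ and $y=\lambda\|\mE_P(t^\dagger B-B_\Delta)\|^2$. Let $p_1$ and $p_2$ be the probabilities of the two independent events in \eqref{eq:screen}.

The variance of $P_N(t^\dagger)^2$ is at most $vx$. If $x\ge2v/\delta$, Chebyshev's inequality gives $p_1\le4v/x$. In all cases, then, $(1+x)p_1\le cv/\delta$. If $y\ge4v/\delta$, the same inequality and $\lambda\le N$ give $p_2\le c(1+x)/y$. In all cases, then, $yp_2\le4v/\delta+c(1+x)$. Since $\ell_P(t^\dagger)\le c(1+x)+y$,
\[
 \ell_P(t^\dagger)\,p_1p_2\le cv/\delta ,
\]
whether or not $G$ occurs. On $G$ we have $x+y\le cv$, so Markov's inequality gives $1-p_1p_2\le c\delta$. The expected loss of the output is consequently at most
\[
 R+c\sqrt\delta\,v+\frac{cv}{\delta}\pr(G^c)+cv\{c\delta+\pr(G^c)\}\le R+c\sqrt\delta\,v .
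\]
Finally, $\sqrt\delta\le cL^{-1/16}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

\begin{proof}
Let $V=\mE_P\ell_P(\wh t)$, which we may assume finite. Fix $(\mu,\gamma)\in\calN(P)$ and put $Q=\mu_\gamma$. Since $\Pi_\gamma\Pi_{\gamma_0}=\Pi_{\gamma_0}$, we have $Q_{\gamma_0}=\mu_{\gamma_0}$. Also $P_{\gamma_0}=P$. By \eqref{eq:ggamma}, $Q_{\gamma_0}=(1+\omega)P$ with $\|\omega\|\le cL/\sqrt N$ and $|\omega|\le cr$. In particular $n\|\omega\|^2\le c/L$.

The loss $\ell_P(\wh t)$ is the squared norm of
\[
 f=\big(\Delta-\tau_P+\wh t\rho,\ \sqrt\lambda\,\mE_P(\wh tB-B_\Delta)\big)\in L^2(P)\oplus\mR^p .
\]
This vector is affine in $\wh t$, so $\ell_P(\wt t)=\|\mU_{N_1}\Pi_{\gamma_0}^{\otimes n}f\|^2$. Lemmas~\ref{lem:sim} and~\ref{lem:change} give
\begin{equation}\label{eq:transfer}
 \mE_Q\,\ell_P(\wt t)\le e^{c/L}\,V\sum_{j\ge0}(cn/N_1)^j\le(1+c/L)V .
\end{equation}

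Condition on $\wt t$ and $\wt\gamma$, and write $\ell=\ell_P(\wt t)$. A summand of \eqref{eq:onestep}, minus $\tau_P$, equals
\[
 \Delta-\tau_P+\wt t\rho+(\wt\gamma-\gamma_0)\trans(B_\Delta-\wt tB).
\]
By \eqref{eq:bounds}, its variance under $Q$ is at most $\ell+cr(1+\ell)$. Since $\mE_Q(\rho_\gamma\mid S)=0$ and $Q$ agrees with $\mu$ on $(W,S)$, the conditional bias of $\wh\tau$ is $(\wt\gamma-\gamma)\trans\mE_\mu(B_\Delta-\wt tB)$. Moreover, using $Lr\le1$,
\[
 N\|\mE_\mu(B_\Delta-\wt tB)\|^2\le2N\ell/\lambda+cL^2(1+\ell)\le cL(1+\ell)/r^2 .
\]
Now use $N/|I|\le1+cL^{-1/2}$, the independence of $\wt t$ and $\wt\gamma$, and \eqref{eq:transfer}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The risk $\calR_N$ is finite because the target is bounded. For the lower bound, apply Theorem~\ref{thm:back} to a sequence of nearly minimax estimators with $v=1+\sup_{P\in\calP}R(T,P)$. The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:forward}, with $\wt\gamma=\gamma_0$ in (i).

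In (iii), $\eta_P^2\le\Lambda N/(L^2N_1)\le2\Lambda L^{-3/2}$, so (ii) applies. Since $\lambda=L$, the function $g(n)=\log(1+\calV_n)$ does not depend on $N$. It is nonincreasing, and the weight $t=0$ shows that $0\le g\le\log(cL)$. Each decrement $g(n)-g(n+1)$ occurs in at most $c\log L$ of the differences $g(\lfloor2^j/L^3\rfloor)-g(L2^j)$ with $2^j\ge L^4$. These differences therefore sum to at most $c\log^2L$, and at most $cL^{1/16}\log^2L$ of them exceed $L^{-1/16}$. For the remaining $j$, the claim follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The eigenvalue condition and $\Lambda^{-2}\le\sigma^2\le c$ imply $\|\kappa\|\le c$ and $V_\tau(P)\le c$. Put $q=\mE_P(tB-B_\Delta)=\mE_P\{(t-t_P^*)D\}$. Expanding the square and using \eqref{eq:tstar},
\[
 \ell_P(t)=V_\tau(P)+\mE_P\{\sigma^2(t-t_P^*)^2\}+2\kappa\trans q+\lambda\|q\|^2
 \ge V_\tau(P)+\Lambda^{-2}\|t-t_P^*\|_P^2-c/\lambda .
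\]
Since $\lambda\ge L$, the result follows from Theorem~\ref{thm:back} with $v=c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex}}

\begin{proof}
\emph{Part (i).} Constants may depend on $\alpha_1,\ldots,\alpha_J$. The law of $(W,S)$ is the same throughout $\calP$, the vector $X$ is independent of $(W,Z,A)$, and $\mE(W\mid S)=(A'+Z)/5$. The weight $t_0=(8/3)(A'-Z)$ has zero imbalance, is a linear combination of the components of $D$, and has $\mE t_0^2=v_*:=32/3$. Thus any $t$ with imbalance vector $q$ has $|\mE(tt_0)-v_*|\le c\|q\|$.

For any function $\bar s(X)\in[s_-,s_+]$, the Cauchy--Schwarz inequality gives $\{\mE(tt_0)\}^2\le\mE(\bar st^2)\,v_*\,\mE(1/\bar s)$. Hence
\begin{equation}\label{eq:cs}
 \mE(\bar st^2)+\lambda\|q\|^2\ge v_*/\mE(1/\bar s)-c/\lambda .
\end{equation}
When $q=0$ the last term can be dropped, and equality holds for $t=t_0\bar s^{-1}/\mE(\bar s^{-1})$. Taking $\bar s=s$ gives the value of $V_\tau$.

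Let $s_l$ be the product of the first $l$ factors of $s$. Give the $\theta_j$ independent uniform priors, and reveal $\theta_1,\ldots,\theta_{J_0}$ to the learner. Its posterior expected loss is the left side of \eqref{eq:cs}, with $\bar s$ the posterior mean of $s$. For $l>J_0$, we have $s_l-s_{l-1}=\alpha_ls_{l-1}\sign(\theta_l\trans X_l)$. Given all the other directions, $n$ observations carry information at most $n\log3$ about $\theta_l$, since only $Y$ depends on it. Lemma~\ref{lem:post} and Jensen's inequality give
\[
 \mE\|\bar s-s_{J_0}\|^2\le c\sum_{l>J_0}(1+n)/d_l .
\]
This tends to zero for $n=LN$. By \eqref{eq:cs}, $\liminf_N\calV_{LN}\ge v_*\prod_{j\le J_0}(1-\alpha_j^2)-c/L$.

For the upper bound take $n=\lfloor N/L^3\rfloor$. For $j\le J_0$, let $\wh\theta_j$ be the sample mean of $Y^2X_j$. Its expectation is $\alpha_j\sqrt{2/\pi}\,\theta_j$, and its total variance is at most $cd_j/n\to0$. Substituting $\wh\theta_j$ in $s_{J_0}$ gives a function $\wh s\in[s_-,s_+]$ with $\mE\|\wh s-s_{J_0}\|^2\to0$ uniformly. The weight $t_0\wh s^{-1}/\mE_X(\wh s^{-1})$ has zero imbalance. The remaining factors of $s$ are independent with mean one, so its expected loss tends uniformly to $v_*/\mE(1/s_{J_0})=v_*\prod_{j\le J_0}(1-\alpha_j^2)$. The instrument $(1,Z,A)$ has a fixed nonsingular Jacobian and supplies a root-$N$ pilot. Theorem~\ref{thm:minimax}(i,ii) completes the proof.

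\medskip\noindent\emph{Part (ii).} Let $P^\circ$ be the law with $a=0$, and let $\mE^\circ$ denote its expectation. Relative to $P^\circ$, the density of $S$ is $1+afZA'/2$, and
\[
 \mE(U\mid S)=\frac{A'/2+afZ}{1+afZA'/2}.
\]
Therefore, for every $t$,
\begin{equation}\label{eq:weak}
 \mE_P\{t(A'-4W)\}=-\tfrac32a\,\mE^\circ(tfZ),\qquad \mE_Pt^2\ge\tfrac34\mE^\circ t^2 .
\end{equation}
The left side of the first identity is at least $2-\sqrt{21}\,\|q\|$, where $q$ is the imbalance of $t$.

Give $\theta$ the uniform prior. The divergence of $P$ from $P^\circ$ is at most $a^2$, even if $U$ is observed, so $n$ observations carry information at most $na^2$. If a learner has Bayes mean $\mE\|q\|^2\ge1/21$, its Bayes loss is at least $\lambda/21$. Otherwise \eqref{eq:weak} and the Cauchy--Schwarz inequality give
\[
 1\le\tfrac94a^2\,\mE(\mE^\circ\wh t^{\,2})\,\mE\|\bar f\|^2 .
\]
By Lemma~\ref{lem:post} and $\|\bar f\|\le1$,
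\[
 \calV_n\ge c^{-1}\min\Big[\lambda,\ a^{-2}\max\Big\{1,\frac d{1+na^2}\Big\}\Big].
\]
In particular $\calV_{LN}\ge1/c$, so Theorem~\ref{thm:minimax}(i) gives $\calR_N\ge\calV_{LN}/2$ when $L_0$ is large enough. If $Na^2\ge1$, this is the claimed lower bound. If $Na^2<1$, then $a^{-2}>\lambda$ and $\calR_N\ge Nr^2/(cL)$, which is again the claim.

For the upper bound, let $M=\mE(ZWX)=a\theta/\sqrt{2\pi}$, whose norm is known. Let $\wh M$ be the sample mean of $ZWX$ over $n=\lfloor N/L^3\rfloor$ observations, and set
\[
 \wh t=\tfrac83A'-\tfrac23\,ZX\trans\wh M/\|M\|^2 .
\]
Since $\mE(ZA'X)=M$ and $\mE(A'W)=1/4$, the imbalance of $\wh t$ is a fixed vector times $M\trans\wh M/\|M\|^2-1$. This scalar has second moment at most $c/(na^2)$. Also $\mE\|\wh M\|^2\le\|M\|^2+d/n$. Hence
\[
 \mE_P\,\ell_P(\wh t)\le c\Big(\frac1{a^2}+\frac d{na^4}+\frac\lambda{na^2}\Big).
\]
The weight $t=0$ has loss $\lambda$. Take the better of the two learners and apply Theorem~\ref{thm:minimax}(i).
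\end{proof}

\end{document}
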